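# Linear Convergence of SVRG below the Statistical Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity, SVRG converges linearly on high dimensional M-estimators until the optimality gap reaches a statistical tolerance. We show that this tolerance can be removed when the data have a Gaussian component. The rest of the design and the labels may be arbitrary, the loss is a general smooth convex function, and the regularizer is any convex or weakly convex function. If the estimator concentrates, the objective inherits the population curvature around its exact minimizer, at every scale and in every dimension. SVRG then converges linearly to any accuracy. Applications include regression with a perturbed worst-case design, logistic regression, SCAD and the corrected Lasso. For least squares we also treat estimators that do not concentrate, and find the sharp growth constant $(1-\sqrt{\mathrm{df}/n})^2$, where df is the number of degrees of freedom.

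## 1 Introduction

In this paper we study how fast the stochastic variance reduced gradient method (SVRG) approaches the exact minimizer $\hat\theta$ of
$$G(\theta)=F(\theta)+\psi(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)+\psi(\theta),\qquad \theta\in\mathbb R^p, \tag{1}$$
where $p$ may be much larger than $n$. The regularizer $\psi$ includes any side constraint. Typical cases are:

- least squares with an $\ell_1$, group or nuclear norm penalty;
- logistic regression with any of these penalties;
- regression with the non-convex SCAD penalty;
- the corrected Lasso, where $\psi$ contains a negative quadratic.

None of these objectives is strongly convex when $p>n$. Qu, Li and Xu (2016) proved that under restricted strong convexity (RSC), SVRG still needs only $O((n+L/\bar\sigma)\log(1/\epsilon))$ gradients. Here $L$ is the smoothness of the $f_i$ and $\bar\sigma$ is a dimension-free curvature. Their bound requires $\epsilon$ to exceed a *statistical tolerance*, and requires a decomposable or separable regularizer.

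They compare this with analyses based on the Polyak–Łojasiewicz inequality. Those reach every accuracy, but need a polyhedral regularizer. They also depend on a Hoffman constant, whose relation to sparsity Qu, Li and Xu leave open.

Can one have a dimension-free rate at every accuracy, for general losses and regularizers? No deterministic condition on the design $X$ can give this. When $p>n$, one may take $\psi$ to be a tiny quadratic restricted to a segment of $\ker X$. We show that a Gaussian component in the data removes such obstructions.

#### Contribution of the paper

Theorem 1 is a growth inequality at the empirical minimizer with no tolerance term. It requires no sparsity, decomposability, strict complementarity or correctly specified model. It yields the complexity $O((n+L/\bar\sigma)\log(1/\epsilon))$ for **every** $\epsilon>0$ in each example above (Theorem 2 and Corollaries 1–3).

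Theorem 3 concerns least squares with any convex regularizer, up to the point where the estimator interpolates. It bounds the growth constant below by $(1-\sqrt{\mathrm{df}/n})^2-o(1)$, down to doubly exponentially small distances. The Gaussian Lasso attains this value (Proposition 1), which identifies the dependence on sparsity.

#### Related work

Linear convergence up to statistical precision goes back to Agarwal, Negahban and Wainwright (2012). Loh and Wainwright (2015) treat non-convex penalties, and Oymak, Recht and Soltanolkotabi (2018) treat general constraints.

Error bounds give convergence to the exact optimum (Gong and Ye 2014; Karimi, Nutini and Schmidt 2016). They can fail for the nuclear norm (Zhou and So 2017). Quadratic growth holds generically for semi-algebraic problems, without a quantitative constant (Drusvyatskiy, Ioffe and Lewis 2016). Chaudhry, Monod and Yano (2026) bound Hoffman constants for polyhedral penalties.

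The dimension-free results that we know of first show that the solution is sparse or has low rank (Xiao and Zhang 2013; Celentano, Montanari and Wei 2023; McRae 2024). A general regularizer offers no such structure.

Our data model is that of smoothed analysis (Spielman and Teng 2004). Cortild and Cartis (2026) smooth an objective by adding a random quadratic that makes it strongly convex. Our loss still has a Hessian of rank at most $n$.

Several tools are borrowed. Conditioning on the minimizer is a Kac–Rice calculation, used for smooth empirical risks with $p\asymp n$ by Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). Rotating the data toward an independent copy is the device of Maurey and Pisier. Lemma 7 is an exponential counterpart of the variance bound of Bellec and Zhang (2021). Our main step shows that a flat direction at the minimizer would make re-optimization after a small rotation too profitable.

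## 2 Problem Setup and Notations

Unmarked norms are Euclidean, and $\|w\|_\Sigma^2=w^T\Sigma w$. For a set $S$, let $\operatorname{rad}S=\sup_{x\in S}\|x\|$ and $\operatorname{wid}S=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. We write $P_u^\perp$ for the projection onto the orthogonal complement of $u$.

### 2.1 RSC and quadratic growth

RSC bounds the curvature of $F$ below by a quadratic minus a tolerance term. We seek the tolerance-free inequality
$$G(\theta)-G(\hat\theta)\ge\frac{\bar\sigma}{2}\|\theta-\hat\theta\|^2\qquad\text{for all }\theta. \tag{QG}$$
RSC already gives this at distances above the statistical error. The difficulty lies below that distance.

### 2.2 Assumptions on the data

We assume
$$x_i=m_i+\Sigma^{1/2}z_i,\qquad f_i(\theta)=\ell_i(\langle x_i,\theta\rangle+\nu\xi_i), \tag{2}$$
where the $(z_i,\xi_i)\in\mathbb R^{p+1}$ are independent standard Gaussian vectors, $\Sigma\succ0$ and $\nu\ge0$. The vectors $m_i$ are arbitrary and fixed. The labels are part of the fixed functions $\ell_i$.

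For example, least squares with responses
$$y_i=b_i+\langle x_i,\theta^*\rangle-\nu\xi_i,\qquad b\in\mathbb R^n\text{ arbitrary}, \tag{3}$$
has this form in the variable $\theta-\theta^*$, with $\ell_i(t)=\frac12(t-b_i)^2$.

Let $X$, $M$ and $Z$ have rows $x_i$, $m_i$ and $(z_i,\xi_i)$. Put
$$v(\theta)=(\Sigma^{1/2}\theta,\nu),\qquad \tau(\theta)=M\theta+Zv(\theta),\qquad \ell(\tau)=\sum_i\ell_i(\tau_i).$$
Then $F(\theta)=\ell(\tau(\theta))/n$.

### 2.3 Assumptions on the loss and the regularizer

Fix $B\ge1$ and a deterministic reference point $\theta^\circ$, typically the population minimizer.

- **(A1)** Each $\ell_i$ is $C^2$, with $0\le\ell_i''\le1$ and $\ell_i''$ $B$-Lipschitz.
- **(A2)** For some $\mu\in[0,1]$, the function $\psi+\frac\mu2\|\cdot\|_\Sigma^2$ is closed, proper and convex. If $\mu>0$, then $\nu\ge1/B$.
- **(A3)** We have $1/B\le\|v(\theta^\circ)\|\le B$, and
$$\frac1n\sum_i\mathbb E\,\ell_i'(\tau_i(\theta^\circ))^2\le B^2,\qquad \kappa:=\frac1n\sum_i\mathbb E\,\ell_i''(\tau_i(\theta^\circ))\ge\frac1B.$$

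## 3 Main Result

We first state the growth theorem and its consequence for SVRG, and then apply them to convex and non-convex models. The proofs are in Appendix B.

### 3.1 Growth at the exact minimizer

**Definition 1 (Notations at a minimizer $\hat\theta$).**

- $v=v(\hat\theta)$, $\tau=\tau(\hat\theta)$ and $u=\nabla\ell(\tau)$.
- $D(x)=\ell(\tau+x)-\ell(\tau)-\langle u,x\rangle\ge0$.
- For $w\in\mathbb R^p$, $w_\perp=P_v^\perp(\Sigma^{1/2}w,0)$. It satisfies
$$\|w_\perp\|^2\ge \frac{\nu^2}{\|v\|^2}\|w\|_\Sigma^2. \tag{4}$$
- $a(w)=Xw-P_u^\perp Zw_\perp$. This vector lies in $Mw+\operatorname{span}(Zv,u)$.

**Theorem 1.** *Assume (2) and (A1)–(A3), and fix $\epsilon\in(0,1)$. Let $K$ be a deterministic compact convex set that contains $\theta^\circ$ and meets the domain of $\psi$. Let $\eta\ge1/n$ satisfy*
$$\mathbb E\sup_{\theta\in K}\frac1n\|X(\theta-\theta^\circ)\|^2\le\eta^2.$$
*With probability at least $1-C(B,\epsilon)\eta$, there is a minimizer $\hat\theta$ of $G$ over $K$ such that, whenever $\hat\theta+w\in K$,*
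$$G(\hat\theta+w)-G(\hat\theta)\ \ge\ \frac\kappa2\|w_\perp\|^2-\frac{\mu+\epsilon}{2}\|w\|_\Sigma^2+\frac{1}{2n}D(a(w)). \tag{5}$$

We make three remarks.

1. The constant does not depend on $p$, $M$ or $\psi$, and (5) holds for arbitrarily small $w$.
2. One takes $K$ to be a neighborhood in which the estimator concentrates. Then $\eta$ is a statistical error, of order $\sqrt{r\log p/n}$ in the usual $r$-sparse models.
3. When $\nu\ge1/B$, one can drop the last term and use (4). When $\nu=0$, the first term misses the single direction $\hat\theta$. We use the last term to control that direction in logistic regression.

**Algorithm 1 (Proximal SVRG).** Start at $\theta^0\in\operatorname{dom}\psi$. In epoch $s$, put $\tilde\theta=\theta_0=\theta^{s-1}$. For $k=0,\dots,m-1$, draw $i$ uniformly and set
$$g_k=\nabla f_i(\theta_k)-\nabla f_i(\tilde\theta)+\nabla F(\tilde\theta),\qquad \theta_{k+1}=\operatorname{prox}_{\beta\psi}(\theta_k-\beta g_k).$$
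Choose $\theta^s$ uniformly from $\theta_1,\dots,\theta_m$.

The next statement is a variant of the standard analysis of Xiao and Zhang (2014).

**Theorem 2.** *Let the $f_i$ be convex and $L$-smooth, and let $\psi+\frac{\mu_0}2\|\cdot\|^2$ be closed and convex, with $0\le\mu_0\le L$. Suppose (QG) holds and $\chi=1-\mu_0/\bar\sigma>0$. If $\beta=\chi/(40L)$ and $m\ge1+200L/(\chi^2\bar\sigma)$, then for every $s$,*
$$\mathbb E\,G(\theta^s)-G(\hat\theta)\le2^{-s}\big(G(\theta^0)-G(\hat\theta)\big).$$

### 3.2 Results for convex $G(\theta)$

In the corollaries $n\to\infty$, the constants $B,\mu,\epsilon$ are fixed, and $p$ is arbitrary. We assume that $\Omega=\operatorname{dom}\psi$ is compact and that
$$\frac{\operatorname{wid}(M\Omega)}{n}+\frac{\operatorname{wid}(\Sigma^{1/2}\Omega)}{\sqrt n}\to0. \tag{6}$$
For normalized columns and a side constraint $\|\theta\|_1\le\rho$, this follows from $\rho^2\log p/n\to0$. Qu, Li and Xu assume that the same quantity is small.

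#### 3.2.1 Regression with a perturbed design

**Corollary 1.** *Consider least squares under (3), with $\nu\ge1/B$ and (A2) for some $\mu<1$. Let $\theta^\circ$ minimize $\mathbb EG$, and suppose $\mathbb EF(\theta^\circ)\le B$. Under (6), with probability tending to one, every $\theta$ satisfies*
$$G(\theta)-G(\hat\theta)\ge\frac12\left(\frac{\nu^2}{\nu^2+\|\theta^\circ-\theta^*\|_\Sigma^2}-\mu-\epsilon\right)\|\theta-\hat\theta\|_\Sigma^2 .$$

Taking $\theta^*=0$ gives a smoothed analysis of an arbitrary data set $(M,b)$. Taking $M=0$ and $b=0$ gives the Gaussian linear model. There is no sparsity assumption and no lower bound on the regularization parameter.

#### 3.2.2 Logistic regression

**Corollary 2.** *Let $x_i\sim N(0,\Sigma)$, and let $y_i\in\{\pm1\}$ follow the logistic model with parameter $\theta^*$, where $\|\theta^*\|_\Sigma\ge1/B$. Use the logistic loss and any closed convex $\psi$ such that $\theta^*\in\Omega\subset\{\|\theta\|_\Sigma\le B\}$ and $\psi(\theta^*)-\inf\psi\to0$. Under (6), with probability tending to one, every $\theta$ satisfies*
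$$G(\theta)-G(\hat\theta)\ge c(B)\|\theta-\hat\theta\|_\Sigma^2 .$$

No noise is added to the data here. The proof finds the representation (2) inside the logistic model.

#### 3.2.3 The sharp constant for least squares

For least squares we can drop the assumption that the estimator concentrates. Recall the degrees of freedom,
$$\mathrm{df}=\nu^{-2}\sum_i\operatorname{Cov}\big(\langle x_i,\hat\theta\rangle,y_i\mid X\big)\in[0,n].$$

**Theorem 3.** *Consider least squares under (3), written in the form (2), with $\nu>0$. Let $\psi$ be closed, proper, convex and coercive. Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1-\gamma)$. There is $c=c(\epsilon)>0$ such that, for $n\ge1/c$, the following holds with probability at least $1-e^{-cn}$. If $\mathrm{df}\le\gamma^2n$, then some minimizer satisfies*
$$G(\hat\theta+w)-G(\hat\theta)\ge\tfrac12(1-\gamma-\epsilon)^2\|w_\perp\|^2\quad\text{whenever}\quad \nu\exp(-e^{cn})\le\|w_\perp\|\le c\nu .$$

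Neither (A3) nor (6) is needed. Appendix A shows that the constant cannot be improved.

### 3.3 Results on non-convex $G(\theta)$

Corollary 1 allows any weakly convex regularizer. We record the two cases studied by Qu, Li and Xu. In both, $\theta^*\in\Omega$, condition (6) holds, the response noise is Gaussian with fixed positive variance, and $\sigma_0>\mu_0$ are fixed.

- **SCAD.** The data follow (3) with $b=0$ and $\Sigma\succeq\sigma_0I$. The penalty is SCAD with parameters $(\lambda,\zeta)$, and $\mu_0=1/(\zeta-1)$. We assume $\lambda^2\|\theta^*\|_0\to0$.
- **Corrected Lasso.** The responses follow a linear model in hidden covariates $x_i'\sim N(0,\Sigma')$, with $\Sigma'\succeq\sigma_0I$. We observe $x_i=x_i'+N(0,\mu_0I)$. On $\Omega$, $\psi=\lambda\|\theta\|_1-\frac{\mu_0}2\|\theta\|^2$. We assume $\|\theta^*\|\le B$ and $\lambda\|\theta^*\|_1\to0$.

**Corollary 3.** *In both models, (QG) holds with $\bar\sigma=\sigma_0-\mu_0-\epsilon$, with probability tending to one. If $\mu_0<\sigma_0/2$, then with probability tending to one $G$ has exactly one stationary point and Algorithm 1 converges linearly to it.*

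## 4 Conclusion and future work

When the data have a Gaussian component, the curvature that RSC provides above the statistical error persists down to the exact minimizer. This holds for general losses, arbitrary mean designs and weakly convex regularizers.

Three limitations remain. The failure probability in Theorem 1 is of the order of the statistical error, and we have not made it exponentially small. Theorem 3 excludes doubly exponentially small distances. Finally, we do not know which other continuous distributions can replace the Gaussian component.

## Appendix A: Phase transition in the Lasso

**Proposition 1.** *Consider the Lasso under (3), with $M=0$, $\nu>0$ and any $\lambda>0$. Let $\hat r$ be the number of nonzero fitted coefficients. For fixed $\epsilon>0$ and large $n$, the following holds with probability at least $1-e^{-c(\epsilon)n}$. If $\hat r\ge3$, there is $w\neq0$ such that, for all small $t$,*
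$$G(\hat\theta+tw)-G(\hat\theta)\le\tfrac12\big(1-\sqrt{\hat r/n}+\epsilon\big)^2t^2\|w_\perp\|^2 .$$

For the Lasso, $\mathrm{df}=\mathbb E[\hat r\mid X]$ and $\hat r=\mathrm{df}+O_P(\sqrt n)$ (see Bellec and Zhang 2021). So Proposition 1 matches Theorem 3, and the constant degenerates exactly when $\hat r/n\to1$.

In the low-noise limit, state evolution places this degeneration on the Donoho–Tanner curve (Donoho, Maleki and Montanari 2011). For $n=2500$ and $p=5000$, the curve is at true sparsity $r\approx964$. With these dimensions, Qu, Li and Xu saw SVRG lose its linear rate between $r=750$ and $r=1000$. This is an interpretation of their experiment, not a theorem about its iterates.

## Appendix B: Proofs

Below, $\Xi$ denotes a standard Gaussian matrix of the appropriate size. We use Gaussian concentration, symmetrization and contraction. We also use Chevet's inequality and the matrix deviation inequality (Vershynin 2018). For $\Xi$ with $n$ rows, these state
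$$\mathbb E\sup_{x\in S,\,y\in S'}\langle y,\Xi x\rangle\le C(\operatorname{rad}S\operatorname{wid}S'+\operatorname{rad}S'\operatorname{wid}S),$$
$$\mathbb E\sup_{x\in S}\big|\|\Xi x\|-\sqrt n\|x\|\big|\le C(\operatorname{wid}S+\operatorname{rad}S).$$

### B.1 Proof of Theorem 1

Multiply $G$ by $n$, change variables so that $\Sigma=I$, and identify a direction $w$ with $(w,0)$. Then $G=\ell(\tau(\theta))+h(\theta)$, where $h=n\psi$ on $K$ and $h=\infty$ elsewhere. Constants $c,C$ depend only on $B$. We may assume that $\eta$ is small in terms of $(B,\epsilon)$, so $n\ge1/\eta$ is large.

Until the last step we assume that the problem is *regular*:

- $\nu>0$ and $K$ has an interior;
- $h$ is smooth in that interior and tends to infinity at the boundary;
- $h+\frac{\mu n}2\|\cdot\|^2$ is strongly convex.

Choose a minimizer $\hat\theta$ measurably. It satisfies $X^Tu+\nabla h(\hat\theta)=0$. With $D_h(w)=h(\hat\theta+w)-h(\hat\theta)-\langle\nabla h(\hat\theta),w\rangle$, we have
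$$G(\hat\theta+w)-G(\hat\theta)=D(Xw)+D_h(w),\qquad D_h(w)\ge-\tfrac{\mu n}2\|w\|^2. \tag{7}$$

**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-1/n$ on which every $\theta\in K$ satisfies, with $\Delta=\theta-\theta^\circ$,*
$$\|\Delta\|\le\eta,\qquad \|X\Delta\|+\|Z\Delta\|\le C\eta\sqrt n,\qquad \|Zv(\theta)\|+\|\xi\|\le C\sqrt n,$$
$$c\le\|v(\theta)\|\le C,\qquad c\sqrt n\le\|\nabla\ell(\tau(\theta))\|\le C\sqrt n,\qquad \sum_i\ell_i''(\tau_i(\theta))\ge(\kappa-\epsilon/2)n.$$

*Proof.* The definition of $\eta$ gives $\|M\Delta\|^2+n\|\Delta\|^2\le\eta^2n$. So $\sup_K\|X\Delta\|$ is $\eta$-Lipschitz in $Z$, with mean at most $\eta\sqrt n$. This gives the first two bounds.

At $\theta^\circ$, Stein's identity and Cauchy–Schwarz give $\mathbb E\ell_i'^2\ge\|v(\theta^\circ)\|^2(\mathbb E\ell_i'')^2$. Hence $n/B^4\le\mathbb E\|\nabla\ell\|^2\le B^2n$. The other bounds at $\theta^\circ$ follow from (A3) and concentration. They extend to $K$ because $\ell_i'$ and $\ell_i''$ are Lipschitz. ∎

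Let $Z'$ be an independent copy of $Z$. Let $G_t$ be the objective with $Z$ replaced by $Z_t=Z\cos t+Z'\sin t$. The next lemma shows that re-optimizing gains little, at all angles simultaneously.

**Lemma 2.** *For every $\gamma>0$,*
$$\mathbb P\big(\exists t\in(0,1]:\ G_t(\hat\theta)-\min G_t\ge\gamma^2nt^2\big)\le C\eta/\gamma^2 .$$

*Proof.* Let $A_t(\theta)=\partial_t^2\,\ell(M\theta+Z_tv(\theta))$ and $W(t)=\max_KA_t$. Then
$$A_0(\theta)=\sum_i\big[\ell_i''(\tau_i(\theta))(Z'v(\theta))_i^2-\ell_i'(\tau_i(\theta))(Zv(\theta))_i\big].$$
Stein's identity gives $\mathbb EA_0(\theta^\circ)=0$. With $v^\circ=v(\theta^\circ)$, the difference $|A_0(\theta)-A_0(\theta^\circ)|$ is at most
$$B\|X\Delta\|\|Z'v^\circ\|_4^2+\|Z'\Delta\|(2\|Z'v^\circ\|+\|Z'\Delta\|)+\|X\Delta\|\|Zv(\theta)\|+\|\nabla\ell(\tau(\theta^\circ))\|\|Z\Delta\|.$$
Cauchy–Schwarz gives $\mathbb EW(0)\le C\eta n$.

Let $W_2$ satisfy $W_2''=W$. Each function $\phi_\theta(t)=W_2(t)-G_t(\theta)$ is convex, so $\phi=W_2-\min G_t$ is convex. Since $\min G_t$ is periodic, the measure $\phi''$ is periodic, with mass $\int_0^{2\pi}W$ per period.

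The function $\phi_{\hat\theta}$ touches $\phi$ from below at $0$, so $\phi_{\hat\theta}'(0)\in\partial\phi(0)$. Therefore
$$G_t(\hat\theta)-\min G_t=\phi(t)-\phi_{\hat\theta}(t)\le\phi(t)-\phi(0)-t\phi_{\hat\theta}'(0)\le t\,\phi''([0,t]).$$
By the Hardy–Littlewood maximal inequality, the set of $s\in[0,2\pi)$ with $\sup_{0<t\le1}\phi''([s,s+t])/t\ge\gamma^2n$ has length at most $C\int_0^{2\pi}W/(\gamma^2n)$. Rotating the pair $(Z,Z')$ preserves its law and shifts $t$. So every $s$ has the same probability of belonging to this set. Taking expectations proves the claim. ∎

We next show that conditioning on the minimizer leaves most of $Z$ nearly Gaussian. This needs a moment bound for determinants.

**Lemma 3.** *If $N=N_0+\Xi$ is $k\times k$ and $N_0$ is fixed, then $\mathbb E(\det N)^4\le e^{6k^{2/3}}\big(\mathbb E(\det N)^2\big)^2$.*

*Proof.* The polynomial $f=\det N$ has degree $k$. Its Hermite expansion gives $\mathbb E\|\nabla^jf\|_F^2\le k^j\,\mathbb Ef^2$. Also, $\|\nabla^jf\|_F^2$ is $(j!)^2$ times the sum of the squared minors of order $k-j$. By Cauchy–Binet, for $\lambda>0$,
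$$\mathbb E\det(N^TN+\lambda I)\le\mathbb Ef^2\sum_j\frac{(\lambda k)^j}{(j!)^2}\le e^{2\sqrt{\lambda k}}\,\mathbb Ef^2 .$$
The function $\mathcal L=\log\det(N^TN+\lambda I)$ is $\sqrt{k/\lambda}$-Lipschitz in $N$. Hence $\mathbb Ef^4\le\mathbb Ee^{2\mathcal L}\le e^{2k/\lambda}(\mathbb Ee^{\mathcal L})^2$. Take $\lambda=k^{1/3}$. ∎

Put $\tilde Z=P_u^\perp ZP_v^\perp$. The pair $(\hat\theta,\tau)$ determines $Zv=\tau-M\hat\theta$. By optimality it determines the first $p$ coordinates of $Z^Tu$. It determines the last coordinate too, because $\langle Z^Tu,v\rangle=\langle u,Zv\rangle$ and $\nu>0$. Thus $Z-\tilde Z$ and $a(w)=Xw-\tilde Zw$ are functions of $(\hat\theta,\tau)$.

The *Gaussian law* will mean that $(\hat\theta,\tau)$ is held fixed and $\tilde Z$ is replaced by $P_u^\perp\Xi P_v^\perp$.

**Lemma 4.** *Let $E$ be an event determined by $(\hat\theta,\tau,\tilde Z)$ and an independent auxiliary variable. Suppose that its probability under the Gaussian law is at most $\pi$ for every $(\hat\theta,\tau)$.*

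*(a) If $h$ is strongly convex, then $\mathbb P(E,\,u\ne0)\le e^{3n^{2/3}}\sqrt\pi$. This part needs neither (A3) nor a bounded $K$.*

*(b) In general, $\mathbb P(E\cap\mathcal G)\le e^{3n^{2/3}+C\eta n}\sqrt\pi$.*

*Proof.* Given $(\theta,\tau)$ with $u=\nabla\ell(\tau)\ne0$, put $\bar u=u/\|u\|$. Let the columns of $U$ be an orthonormal basis of $u^\perp$. We can choose $U$ to be $C^1$ in $\tau$ locally, and we work on a countable partition subordinate to these neighborhoods.

The data $(X,\nu\xi)$ for which $\theta$ is critical with predictor $\tau$ are parametrized by $Y\in\mathbb R^{(n-1)\times p}$:
$$X=\bar uq^T+UY,\qquad \nu\xi=\tau-X\theta,\qquad q=-\nabla h(\theta)/\|u\|. \tag{8}$$
We claim that the map $(\theta,\tau,Y)\mapsto(X,\nu\xi)$ has Jacobian
$$\|u\|^{-p}|\det H|,\qquad H=X^T\Lambda X+\nabla^2h(\theta),\qquad \Lambda=\nabla^2\ell(\tau).$$
To check this, add a variable $\varsigma\in\mathbb R^p$, set $q=(\varsigma-\nabla h(\theta))/\|u\|$, and compose
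$$(\theta,\tau,Y,\varsigma)\mapsto(\theta,\tau,Y,q)\mapsto(\theta,\tau,X)\mapsto(\theta,\nu\xi,X)\mapsto(\nabla G(\theta),\nu\xi,X).$$
The four Jacobians are $\|u\|^{-p}$, $1$, $1$ and $|\det H|$. The composite preserves $\varsigma=\nabla G(\theta)$, so its restriction to $\varsigma=0$ has the same Jacobian.

(a) The critical point is unique, so the map (8) is injective. Moreover, $\|Z\|_F^2=\|Z-\tilde Z\|_F^2+\|\tilde Z\|_F^2$. Hence the conditional law given $(\hat\theta,\tau)$ is the Gaussian law weighted by $\det H$.

Under the Gaussian law, $Y=Y_0+\Xi S^{1/2}$, where $Y_0$ is fixed and $S\succ0$ is defined by $w^TSw=\|w_\perp\|^2$. Write $\Lambda^{1/2}\bar u=\Lambda^{1/2}Ud+d'$, with $d'$ orthogonal to the range of $\Lambda^{1/2}U$. Then
$$X^T\Lambda X=(Y+dq^T)^TU^T\Lambda U(Y+dq^T)+\|d'\|^2qq^T .$$
So $\det H$ is a constant times $\det(N^TA_1N+A_2)$, where $N$ is a shifted standard Gaussian matrix and $A_1,A_2\succeq0$ are fixed. After rotations, $A_1$ and $A_2$ are diagonal. By Cauchy–Binet, $\det H$ is then a nonnegative combination of squared minors of $N$, each of order less than $n$.

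Lemma 3 and Minkowski's inequality give $\|\det H\|_{L^2}\le e^{3n^{2/3}}\mathbb E\det H$. Cauchy–Schwarz proves (a).

(b) We may assume $\mu>0$, so $\nu\ge1/B$. By the area formula, $\mathbb P(E\cap\mathcal G)$ is at most the integral of the data density times the Jacobian. The integral is over the coordinates where $E$ and $\mathcal G$ hold and $H\succeq0$.

We compare the integrand with that of $h^+=h+n\|\theta-\theta^\circ\|^2$ at the same $(\theta,\tau,Y)$. Note that $\nabla^2h^+\succeq nI$. For $h^+$, formula (8) gives the data
$$Z^+=Z-\bar ue^T,\qquad e=\frac{2n}{\|u\|}\Big(\Delta,\,-\frac{\langle\Delta,\theta\rangle}{\nu}\Big),$$
with the same $\tilde Z$. By Lemma 1, $\|e\|\le C\eta\sqrt n$ and $\|Ze\|\le C\eta n$. So the two data densities differ by a factor of at most $e^{C\eta n}$.

Next put $H_1=X^T\Lambda X+\nabla^2h^+$. The gradient of $\log\det H_1$ in $X$ is $2\Lambda XH_1^{-1}$. Its Frobenius norm is at most $2$, since $\|\Lambda^{1/2}XH_1^{-1/2}\|_F\le\sqrt n$ and $H_1\succeq nI$. Therefore $\det H\le\det H_1\le e^{2\|e\|}\det H^+$, where $H^+$ is the Hessian for $(h^+,Z^+)$.

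The integral is thus at most $e^{C\eta n}$ times the probability of $E$ in the problem with regularizer $h^+$. Apply (a). ∎

We now measure the set of directions in which $h$ is nearly flat. Define
$$z(w)=\nabla D(a(w)),\qquad \Phi(w)^2=D(a(w))+n\|w\|^2,$$
$$\mathcal W=\{w\ne0:\ \hat\theta+w\in\operatorname{int}K,\ D_h(w)<\Phi(w)^2\},\qquad \omega=\operatorname{wid}\left\{\frac{uw^T+z(w)v^T}{\sqrt n\,\Phi(w)}:w\in\mathcal W\right\}.$$
Set $\omega=0$ if $\mathcal W$ is empty. All of these are functions of $(\hat\theta,\tau)$.

Since $D$ is nonnegative and $1$-smooth, $\|z(w)\|\le\sqrt2\,\Phi(w)$. On $\mathcal G$ we have $\|\tilde Zw\|\le\|Zw\|+\|w\|\|Zv\|/\|v\|$, so
$$\|a(w)\|+\Phi(w)\le C\eta\sqrt n\qquad(w\in\mathcal W). \tag{9}$$
When applying Lemma 4 below, we restrict to pairs $(\hat\theta,\tau)$ whose $\|u\|$ and $\|v\|$ satisfy the bounds of Lemma 1.

**Lemma 5.** *Fix $\omega_0\in(0,1)$. If $\eta$ is small in terms of $(B,\omega_0)$, then $\mathbb P(\mathcal G,\ \omega>\omega_0)\le C\eta/\omega_0^2$.*

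*Proof.* Suppose $\mathcal G$ holds and $\omega>\omega_0$. The matrices in the definition of $\omega$ have Frobenius norm at most $C/\sqrt n$. By concentration and symmetry in $Z'$, except with exponentially small probability some $w\in\mathcal W$ satisfies
$$\langle u,Z'w\rangle+\langle z,Z'v\rangle<-\tfrac12\omega_0\sqrt n\,\Phi. \tag{10}$$
The set $\mathcal W$ is open, so we can take the first such $w$ in an enumeration of $\mathbb Q^p$. This choice depends only on $(\hat\theta,\tau,Z')$.

Let $\gamma\in(0,1)$ be chosen below. Put $t=\Phi/(\gamma\sqrt n)$, $d=tZ'v$ and $x=\tilde Zw$. By (9), $t\le C\eta/\gamma\le1$.

Under the Gaussian law and given $Z'$, the vector $x$ is centered Gaussian with covariance at most $\|w\|^2I$. By Lemma 4, except with exponentially small probability,
$$\|x\|\le2\Phi,\qquad \langle\nabla D(d+a),x\rangle\le\gamma\Phi\,\|\nabla D(d+a)\|. \tag{11}$$
Except with probability $C/n$, we also have $\|Z'v\|_4^4\le Cn$ and $\sup_K\|Z'\Delta\|\le C\eta\sqrt n$. In particular,
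$$\|\nabla D(d+a)\|\le\|z\|+\|d\|\le Ct\sqrt n=C\Phi/\gamma .$$

The optimality condition gives
$$G_t(\hat\theta+w)-G_t(\hat\theta)=D(d+a+x+e_1)-D(d+e_0)+D_h(w)+\langle u,(Z_t-Z)w\rangle,$$
where $e_0=(Z_t-Z-tZ')v$ and $e_1=e_0+(Z_t-Z)w$. Both vectors have norm at most $Ct(t+\eta)\sqrt n$. The gradient of $D$ at the points involved has norm at most $Ct\sqrt n$. So deleting $e_0,e_1$ and replacing the last term by $t\langle u,Z'w\rangle$ costs at most $Ct^2(t+\eta)n$.

Smoothness and (11) give $D(d+a+x)\le D(d+a)+C\Phi^2$. Since $\ell_i''$ is Lipschitz,
$$D(d+a)-D(d)\le D(a)+\langle z,d\rangle+\tfrac B2\|d\|_4^2\|a\|.$$
By (9), the last term is at most $Ct^2\eta n$. Using (10) and $D(a),D_h(w)\le\Phi^2$, we obtain
$$G_t(\hat\theta+w)-G_t(\hat\theta)\le\Big(C_1-\frac{\omega_0}{2\gamma}+\frac{C\eta}{\gamma^3}\Big)\Phi^2,$$
where $C_1$ depends only on $B$.

Take $\gamma=\omega_0/(2C_1+4)$. For small $\eta$, the right side is at most $-\Phi^2=-\gamma^2nt^2$. By Lemma 2 this has probability at most $C\eta/\gamma^2$. ∎

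**Lemma 6.** *Choose $\omega_0$, and then $\eta$, small in terms of $(B,\epsilon)$. The probability that $\mathcal G$ holds, $\omega\le\omega_0$ and (5) fails is at most $1/n$.*

*Proof.* If $w\notin\mathcal W$, then (7) gives growth at least $\Phi(w)^2$, which implies (5). For the remaining directions, put
$$S_1=\{\sqrt n\,w_\perp/\Phi(w):w\in\mathcal W\},\qquad S_2=\{P_u^\perp z(w)/\Phi(w):w\in\mathcal W\}.$$
Their radii are at most $1$ and $\sqrt2$. The orthogonal projections of $uw^T+zv^T$ onto $u\otimes v^\perp$ and $u^\perp\otimes v$ are $uw_\perp^T$ and $(P_u^\perp z)v^T$. Projection does not increase Gaussian width, so both sets have width at most $C\omega_0\sqrt n$.

Work first under the Gaussian law. By Chevet's inequality and concentration, except with exponentially small probability,
$$\langle z(w),\tilde Zw\rangle\ge-C\omega_0\Phi(w)^2\qquad(w\in\mathcal W). \tag{12}$$

Let $T=\omega_0^{-1/3}$ and $f(y)=\sum_i\Lambda_{ii}\min(y_i^2,T^2)$. Each summand is $2T$-Lipschitz. Symmetrization, contraction and concentration give
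$$\sup_{x\in S_1}|f(\Xi x)-\mathbb Ef(\Xi x)|\le CT\omega_0n,\qquad \sup_{x\in S_1}|\langle\bar u,\Xi x\rangle|\le C\omega_0\sqrt n,$$
except with exponentially small probability. By the second bound, replacing $\Xi x$ by $P_u^\perp\Xi x$ changes $f$ by at most $CT\omega_0n$. Also, $\mathbb Ef(\Xi x)\ge\|x\|^2\operatorname{tr}\Lambda-3n/T^2$. Rescaling, with $\iota=T\Phi(w)/\sqrt n$, gives
$$\sum_i\Lambda_{ii}\min\big((\tilde Zw)_i^2,\iota^2\big)\ge\|w_\perp\|^2\operatorname{tr}\Lambda-C\omega_0^{2/3}\Phi(w)^2\qquad(w\in\mathcal W). \tag{13}$$
Lemma 4 transfers (12) and (13) to the true law.

Now write $x=\tilde Zw$. The first-order Taylor remainder of $\ell_i$ at $\tau_i+a_i$, with increment $x_i$, is nondecreasing in $|x_i|$ on each side of zero. It is therefore at least $\frac12(\Lambda_{ii}-B|a_i|-B\iota)\min(x_i^2,\iota^2)$. By (9), $\iota^2(\|a\|_1+n\iota)\le CT^3\eta\Phi^2$. Summing over $i$ gives
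$$D(Xw)=D(a+x)\ge D(a)+\tfrac12\|w_\perp\|^2\operatorname{tr}\Lambda-C(\omega_0^{2/3}+T^3\eta)\Phi^2 .$$
Choose $\omega_0$ and $\eta$ so that the last coefficient is at most $\epsilon/4$. Then (7) and $\operatorname{tr}\Lambda\ge(\kappa-\epsilon/2)n$ give (5). ∎

*Proof of Theorem 1.* Lemmas 1, 5 and 6 prove the theorem for regular problems.

In general, choose a polytope $K'$ that contains $K$ in its interior and satisfies the hypothesis with $2\eta$. Take the Moreau envelope of $h+\frac{\mu n}2\|\cdot\|^2$ with parameter $1/k$, and mollify it with error at most $1/k$. Add $1/k$ times the sum of $\|\theta\|^2$ and a nonnegative logarithmic barrier of $K'$. Subtract $\frac{\mu n}2\|\theta\|^2$ and call the result $h_k$. Put $\nu_k=\max(\nu,1/k)$. For large $k$ these problems are regular and satisfy the assumptions with $2B$.

By Fatou's lemma, with probability at least $1-C(B,\epsilon)\eta$, both $\mathcal G$ and (5) hold for infinitely many $k$. We have $h_k\to h$ pointwise on $K$, and $\liminf h_k(\theta_k)\ge h(\theta)$ whenever $\theta_k\to\theta$. So a subsequence of these minimizers converges to a minimizer of $G$ on $K$, and the optimal values converge. On $\mathcal G$, the vectors $u$ and $v$ stay away from zero. Hence the right side of (5) converges as well. ∎

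### B.2 Proof of Theorem 2

Write $\delta_k=G(\theta_k)-G(\hat\theta)$ and $d_k=\|\theta_k-\hat\theta\|^2$. The proximal subproblem is $(1/\beta-\mu_0)$-strongly convex, so
$$\langle g_k,\theta_{k+1}-\hat\theta\rangle+\psi(\theta_{k+1})-\psi(\hat\theta)\le\frac{d_k-d_{k+1}-\|\theta_{k+1}-\theta_k\|^2}{2\beta}+\frac{\mu_0}2d_{k+1}.$$
Convexity and smoothness give
$$F(\theta_{k+1})-F(\hat\theta)\le\langle\nabla F(\theta_k),\theta_{k+1}-\hat\theta\rangle+\tfrac L2\|\theta_{k+1}-\theta_k\|^2.$$
Add these inequalities. Using Young's inequality, $\beta L\le1/2$, unbiasedness of $g_k$ and (QG), we get
$$\chi\,\mathbb E\delta_{k+1}\le\frac{\mathbb E(d_k-d_{k+1})}{2\beta}+\beta\,\mathbb E\|g_k-\nabla F(\theta_k)\|^2 .$$

Let $D_F$ be the Bregman divergence of $F$ from $\hat\theta$. Co-coercivity of the $\nabla f_i$ bounds the conditional variance of $g_k$ by $4L(D_F(\theta_k)+D_F(\theta_0))$. Optimality and weak convexity give $D_F(\theta_k)\le\delta_k+\mu_0d_k/2\le2\delta_k$. Since $8\beta L=\chi/5$, summing over the epoch yields
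$$\frac{4\chi}5\sum_{k=1}^m\mathbb E\delta_k\le\Big(\frac1{\beta\bar\sigma}+\frac{\chi(m+1)}5\Big)\delta_0\le\frac{2\chi m}5\,\delta_0 .$$
So each epoch at least halves the expected gap. ∎

### B.3 Proofs of Theorem 3 and Proposition 1

Normalize so that $\Sigma=I$, $\nu=1$ and $G=\frac12\|y-X\theta\|^2+h(\theta)$, with $y\sim N(b,I)$ independent of $X$. Assume first that $h$ is smooth and strongly convex on $\mathbb R^p$. Then $u\ne0$ almost surely, since $u=0$ forces $y=X\arg\min h$.

For an independent $\zeta\sim N(0,I_n)$, define the cost of fitting fresh noise by
$$Q_t^2=t^{-2}\min_w\big[\|Xw-t\zeta\|^2+2D_h(w)\big].$$

**Lemma 7.** *For $0<t\le\delta\le1$, with universal constants,*
$$\mathbb P\big(Q_t^2<n-\mathrm{df}-C\delta n\mid X\big)\le C\delta^{-1}e^{-c\delta^2n}.$$

*Proof.* The fit $y\mapsto X\hat\theta(y)$ has Jacobian $J=XH^{-1}X^T$, with $0\preceq J\preceq I$. As a function of $y$, the optimal value has Hessian $I-J$. Its first-order Taylor remainder in the direction $t\zeta$ is $t^2Q_t^2/2$. Hence
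$$Q_t^2=\int_0^12(1-s)\,\zeta^T\big(I-J(y+st\zeta)\big)\zeta\,ds. \tag{14}$$

Fix $s$ and put $\lambda=\sqrt{1+s^2t^2}$. We can write $y+st\zeta=b+\lambda g$ and $\zeta=(stg+g')/\lambda$, with $g,g'$ independent standard Gaussians. Let $\varphi(g)$ be $X\hat\theta(b+\lambda g)/\lambda$ minus its mean. This map is $1$-Lipschitz, with Jacobian $J$. It satisfies $\mathbb E\|\varphi\|^2\le n$ and $\mathbb E\langle g,\varphi\rangle\le\mathrm{df}+\delta n$.

The norms $\|\varphi\|$ and $\|g\pm\varphi\|$ are Lipschitz in $g$. By concentration and polarization, $\|\varphi\|\le2\sqrt n$ and $\langle g,\varphi\rangle\le\mathrm{df}+C\delta n$, except with probability $Ce^{-c\delta^2n}$.

The map $g\mapsto g+\delta\varphi(g)$ is injective, so a change of variables gives
$$\mathbb E\Big[\det(I+\delta J)\exp\big(-\delta\langle g,\varphi\rangle-\tfrac12\delta^2\|\varphi\|^2\big)\Big]\le1 .$$
Use Markov's inequality and $\log\det(I+\delta J)\ge\delta\operatorname{tr}J-\delta^2n/2$. It follows that $\operatorname{tr}J\le\mathrm{df}+C\delta n$, with an exceptional probability of the same order.

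Since $g'$ is independent of $J$, the form $g'^T(I-J)g'$ concentrates around $n-\operatorname{tr}J$. With the same probability, $\|\zeta-g'\|\le C\delta\sqrt n$ and $\|g'\|\le 2\sqrt n$. So for each $s$, the quadratic form in (14) is at least $n-\mathrm{df}-C\delta n$, except with probability $Ce^{-c\delta^2n}$.

By Fubini and Markov, the exceptional values of $s$ have weight at most $\delta$, except with the probability in the lemma. The integrand is nonnegative at those values. ∎

We use the convex Gaussian min-max theorem, which builds on work of Gordon and Stojnic (Thrampoulidis, Oymak and Hassibi 2014, Theorem II.1 and inequality (21)). For compact domains and continuous $\varphi$, put
$$\mathrm{PO}=\min_x\max_y\ \langle y,\Xi x\rangle+\varphi(x,y),\qquad \mathrm{AO}=\min_x\max_y\ \|x\|\langle g',y\rangle+\|y\|\langle g,x\rangle+\varphi(x,y).$$
Then $\mathbb P(\mathrm{PO}<s)\le2\,\mathbb P(\mathrm{AO}\le s)$. If the domains are convex and $\varphi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>s)\le2\,\mathbb P(\mathrm{AO}\ge s)$.

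Write $\|e\|^2=\max_y(2\langle y,e\rangle-\|y\|^2)$, and let the radius of the domain of $y$ tend to infinity. For an injective affine map $x(w)$, the theorem then compares
$$\min_w\ \|Y_0w+\Xi x(w)\|^2+R(w)\quad\text{with}\quad\min_w\ \big(\|Y_0w+\|x(w)\|g'\|+\langle g,x(w)\rangle\big)_+^2+R(w).$$

*Proof of Theorem 3.* Let $\delta$ be a small constant times $\epsilon^3$, and let $\alpha=\gamma+\epsilon/2$. Fix a radius $\varrho\le\delta\epsilon/2$, and put $t=\varrho\sqrt{1-\alpha^2}/\alpha\le\delta$. In the coordinates (8),
$$2\big(G(\hat\theta+w)-G(\hat\theta)\big)=\|Yw\|^2+R(w),\qquad R(w)=\langle q,w\rangle^2+2D_h(w).$$
The function $R$ is convex and nonnegative. Under the Gaussian law, $Y=Y_0+\Xi S^{1/2}$. Define
$$A(g,g')=\frac1\varrho\min_{\|w_\perp\|=\varrho}\Big[\big(\|Y_0w+\varrho g'\|+\langle g,S^{1/2}w\rangle\big)_+^2+R(w)\Big]^{1/2}.$$
This function is $\sqrt2$-Lipschitz, and its median depends only on $(\hat\theta,\tau)$. We distinguish two cases. Each conclusion fails with probability at most $Ce^{-c\delta^2n}$ under the Gaussian law.

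*Case 1: the median is at least $(1-\alpha)\sqrt n$.* The first comparison inequality gives
$$2\big(G(\hat\theta+w)-G(\hat\theta)\big)\ge(1-\alpha-\delta)^2n\varrho^2\qquad\text{whenever }\|w_\perp\|=\varrho. \tag{15}$$

*Case 2: the median is smaller.* By the triangle inequality,
$$tQ_t\le t|\langle\bar u,\zeta\rangle|+\min_{\|w_\perp\|\le\varrho}\big[\|Yw-tU^T\zeta\|^2+R(w)\big]^{1/2}.$$
This minimization is convex. Apply the second comparison inequality to the matrix $[\Xi,U^T\zeta]$, with $x(w)=(S^{1/2}w,-t)$. Evaluate the auxiliary problem at the minimizer that defines $A$. Its square root is at most
$$\varrho A+\big(\sqrt{\varrho^2+t^2}-\varrho\big)\|g'\|+t|g_0|,$$
where $g_0$ is a standard Gaussian. We have $\varrho/t=\alpha/\sqrt{1-\alpha^2}$ and $\sqrt{\varrho^2+t^2}/t=1/\sqrt{1-\alpha^2}$. Hence
$$\frac{Q_t}{\sqrt n}\le\frac{\alpha(1-\alpha)+(1-\alpha)+C\delta}{\sqrt{1-\alpha^2}}\le\sqrt{1-\alpha^2}+\frac{C\delta}{\sqrt\epsilon}. \tag{16}$$

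By Lemma 4(a), one of (15) and (16) holds under the true law, except with probability $e^{-c(\epsilon)n}$. Suppose $\mathrm{df}\le(\gamma^2+\delta)n$. Since $\alpha^2-\gamma^2\ge\epsilon^2/4$, Lemma 7 excludes (16), again with exponentially small error. So (15) holds.

Take a union bound over the radii $\frac12\delta\epsilon(1+\delta)^{-j}$, for $0\le j\le e^{c'n}$ with $c'$ small. Between consecutive radii, convexity along rays loses only a factor $1+\delta$. This proves the theorem for smooth, strongly convex $h$.

For general $h$, use mollified Moreau envelopes plus $\|\theta\|^2/k$. These are uniformly coercive. The fitted values converge and are $1$-Lipschitz in $y$, so the degrees of freedom converge. Pass to the limit as in B.1, decreasing $c$ if needed. ∎

*Proof of Proposition 1.* Use the same approximations, and fix $\iota>0$. Let $I_k$ be the set of fitted coefficients of the $k$th problem that exceed $\iota$ in magnitude. Consider the directions supported on $I_k$ that satisfy $\langle q,w\rangle=0$ and $\|w_\perp\|=\|w\|_\Sigma$. They form a subspace of dimension $d\ge|I_k|-2$, determined by $(\hat\theta,\tau)$.

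Since $M=0$, we have $Xw=\tilde Zw$ on this subspace. Under the Gaussian law this restriction is an $(n-1)\times d$ standard Gaussian matrix. For $d\ge1$, the Marchenko–Pastur law and concentration show that its minimum on unit vectors is at most $(\sqrt n-\sqrt d)_++\epsilon\sqrt n/2$, except with probability $e^{-cn}$. Lemma 4(a) transfers this bound to the true law.

The Lasso solution is almost surely unique, with $\hat r\le n$. Let $k\to\infty$ and then $\iota\to0$. We obtain a limiting direction $w$ inside the support of the solution. The penalty is locally linear along $w$, so the growth equals $t^2\|Xw\|^2/(2n)$ in the original normalization. ∎

### B.4 Proof of corollaries

*Proof of Corollary 1.* Translate by $\theta^*$ and normalize $\Sigma=I$. Put $\|w\|_\Gamma^2=\|Mw\|^2/n+\|w\|^2$ and $T=\{w\in\Omega-\Omega:\|w\|_\Gamma\le1\}$. The linear and quadratic Taylor terms of $n(F-\mathbb EF)$ at $\theta^\circ$ are combinations of
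$$\|Zw\|^2-n\|w\|^2,\quad \langle Zv^\circ,Zw\rangle-n\langle v^\circ,w\rangle,\quad \langle Mw,Zw\rangle,\quad \langle M\theta^\circ-b,Zw\rangle,\quad \langle Zv^\circ,Mw\rangle .$$
By (6), all five are $o_P(n)$ uniformly on $T$. For the first two, use matrix deviation and polarization. For the others, use Chevet's inequality. By scaling, the Taylor terms of $F-\mathbb EF$ are $o_P(1)(1+\|w\|_\Gamma^2)$ on $\Omega-\Omega$.

The function $\mathbb EG$ is $(1-\mu)$-strongly convex in $\|\cdot\|_\Gamma$. So every minimizer of $G$ satisfies $\|\hat\theta-\theta^\circ\|_\Gamma=o_P(1)$.

Fix $\varrho>0$ and let $K=\Omega\cap\{\|\theta-\theta^\circ\|_\Gamma\le\varrho\}$. Theorem 1 applies with $\kappa=1$ and $\eta=C\varrho+o(1)$. With (4), it gives the claim on $K$, except with probability $C\varrho+o(1)$.

Outside $K$, the direction $w=\theta-\hat\theta$ has $\|w\|_\Gamma\ge\varrho/2$. Optimality and weak convexity give
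$$G(\theta)-G(\hat\theta)\ge\frac{\|Xw\|^2}{2n}-\frac\mu2\|w\|^2\ge\frac{1-\mu-o_P(1)}2\|w\|^2 .$$
Let $n\to\infty$ and then $\varrho\to0$. ∎

*Proof of Corollary 2.* Normalize so that $x_i\sim N(0,I)$ and $\theta^*=\vartheta e_1$. By contraction and (6), $\sup_\Omega|F-\mathbb EF|=o_P(1)$. The function $\mathbb EF$ is strongly convex on the ball of radius $B$ and is minimized at $\theta^*$. Hence, uniformly on $\Omega$,
$$G(\theta)-G(\theta^*)\ge c\|\theta-\theta^*\|^2-o_P(1).$$
Thus $\|\hat\theta-\theta^*\|=o_P(1)$, and the claim holds outside $K=\Omega\cap\{\|\theta-\theta^*\|\le\varrho\}$ for each fixed $\varrho\in(0,1/2)$.

The logistic distribution is a scale mixture of centered normals (Andrews and Mallows 1974). So $y_i=\operatorname{sign}(\vartheta x_{i1}+\varsigma_i\varepsilon_i)$, with independent random scales $\varsigma_i$ and standard Gaussians $\varepsilon_i$. Since $\mathbb E\varsigma_i^2=\pi^2/3>1$, the set $\mathcal I=\{i:\varsigma_i>1\}$ has at least $cn$ elements with probability tending to one.

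For $i\in\mathcal I$, split $\varsigma_i\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ into independent parts with $\varepsilon_i'\sim N(0,1)$. Put $\gamma_i=\vartheta x_{i1}+\varepsilon_i'$. Condition on the $\varsigma_i,\varepsilon_i'',\gamma_i$ and on all observations outside $\mathcal I$. The labels are now fixed, and for $i\in\mathcal I$,
$$x_i\sim N\Big(\frac{\vartheta\gamma_i}{1+\vartheta^2}\,e_1,\ \operatorname{diag}\big((1+\vartheta^2)^{-1},1,\dots,1\big)\Big).$$
Absorb the losses outside $\mathcal I$ into $\psi$. With probability tending to one, the conditional problem satisfies the assumptions of Theorem 1, with $\nu=\mu=0$, $\theta^\circ=\theta^*$ and $\eta=C\varrho+o(1)$.

It remains to bound the last term of (5). We have $a(w)=b_1\gamma+b_2Zv+b_3u$, where $b_1=\vartheta w_1/(1+\vartheta^2)$. Consider first the triples $V_i=(\gamma_i,(Zv)_i,u_i)$ evaluated at $\theta^*$ in place of $\hat\theta$. Given only $\mathcal I$, they are i.i.d. Their first two coordinates are independent nondegenerate Gaussians, and they determine $\tau_i$. Given these coordinates, the third takes two values with positive probability.

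So no nonzero linear form in $V_i$ vanishes almost surely on $\{|\tau_i|<1\}$. By compactness, uniformly in unit vectors $b\in\mathbb R^3$ and $\vartheta\in[1/B,B]$,
$$\mathbb P\big(|\langle b,V_i\rangle|>c,\ |\tau_i|<1\big)\ge c .$$
The uniform law of large numbers for half-spaces gives the empirical version of this bound.

Replacing $\theta^*$ by $\hat\theta$ moves $Zv$, $u$ and $\tau$ by $o_P(\sqrt n)$. So for every $b$, at least $cn$ indices still satisfy $|\langle b,V_i\rangle|\ge c\|b\|$ and $|\tau_i|\le2$. Hence
$$D(a(w))\ge cn\min(\|b\|^2,1)\ge cnw_1^2 .$$
Since $\hat\theta$ is close to $\vartheta e_1$, we have $\|w_\perp\|^2+w_1^2\ge c\|w\|^2$. For small $\epsilon$, inequality (5) now gives the claim on $K$, with a constant independent of $\varrho$. Let $n\to\infty$ and then $\varrho\to0$. ∎

*Proof of Corollary 3.* For SCAD, take $\mu=\mu_0/\sigma_0$. Comparing $\mathbb EG$ at $\theta^\circ$ and $\theta^*$ gives $\|\theta^\circ-\theta^*\|_\Sigma^2\le2\psi(\theta^*)\to0$. Corollary 1 gives the constant $(1-\mu)\sigma_0=\sigma_0-\mu_0$, up to an arbitrarily small loss.

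For the corrected Lasso, put $\Sigma=\Sigma'+\mu_0I$ and $\mu=\mu_0/(\sigma_0+\mu_0)$. The pair $(x_i,y_i)$ is jointly Gaussian. So (3) holds with $b=0$, parameter $\theta^\dagger=\Sigma^{-1}\Sigma'\theta^*$, and $\nu^2$ at least the response noise variance. Moreover,
$$\|\theta^*-\theta^\dagger\|_\Sigma^2\le\mu\mu_0\|\theta^*\|^2,\qquad \nu^2+\|\theta^*-\theta^\dagger\|_\Sigma^2=\mathbb E(y_i-\langle x_i,\theta^*\rangle)^2\ge\mu_0\|\theta^*\|^2 .$$
On $\Omega$, $\mathbb EG$ equals $\frac12\|\theta-\theta^*\|_{\Sigma'}^2+\lambda\|\theta\|_1$ plus a constant. So $\|\theta^\circ-\theta^*\|_\Sigma\to0$, and the ratio in Corollary 1 is at least $1-\mu-o(1)$. This gives the constant $(1-2\mu)(\sigma_0+\mu_0)=\sigma_0-\mu_0$.

Finally, weak convexity gives $G(\theta)-G(\hat\theta)\le\frac{\mu_0}2\|\theta-\hat\theta\|^2$ at any stationary point $\theta$. If $\mu_0<\sigma_0/2$, we can take $\bar\sigma>\mu_0$. Then (QG) forces $\theta=\hat\theta$, and Theorem 2 applies. ∎

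## References

- Agarwal, Negahban, Wainwright (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*
- Andrews, Mallows (1974). Scale mixtures of normal distributions. *JRSS B.*
- Asgari, Montanari, Saeed (2025). Local minima of the empirical risk in high dimension. arXiv:2502.01953.
- Bellec, Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*
- Celentano, Montanari, Wei (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*
- Chaudhry, Monod, Yano (2026). Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241.
- Cortild, Cartis (2026). From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
- Donoho, Maleki, Montanari (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inf. Theory.*
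- Drusvyatskiy, Ioffe, Lewis (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*
- Gong, Ye (2014). Linear convergence of variance-reduced stochastic gradient without strong convexity. arXiv:1406.1102.
- Karimi, Nutini, Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636.
- Loh, Wainwright (2015). Regularized M-estimators with nonconvexity. *JMLR.*
- Maillard, Ben Arous, Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *MSML.*
- McRae (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.
- Oymak, Recht, Soltanolkotabi (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory.*
- Qu, Li, Xu (2016). Linear convergence of SVRG in statistical estimation. arXiv:1611.01957.
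- Spielman, Teng (2004). Smoothed analysis of algorithms. *J. ACM.*
- Thrampoulidis, Oymak, Hassibi (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Xiao, Zhang (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*
- Xiao, Zhang (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*
- Zhou, So (2017). A unified approach to error bounds for structured convex optimization problems. *Math. Program.*
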